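\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo,parskip,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathsf{op}}}
\newcommand{\hsnorm}[1]{\|#1\|_{\mathsf{HS}}}

\title{The Gradient Complexity of Exact Hamiltonian Monte Carlo and the Optimality of Randomized Runge-Kutta-Nystr\"om Methods}
\author{Claude}
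\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many gradient evaluations it takes to reproduce one transition of exact Hamiltonian Monte Carlo in dimension $d$. Up to logarithms, every randomized adaptive algorithm needs $d^{1/3}$ evaluations to match the law of the transition in Wasserstein distance, and $d^{1/2}$ to match it in total variation. This holds for analytic potentials with condition number at most two, whose target distributions can be sampled with $d^{o(1)}$ evaluations. Randomized Runge-Kutta-Nystr\"om methods attain both exponents. If the Hessian is Lipschitz in the Schatten $p$-norm, the optimal Wasserstein exponent is $\min\{\frac13,\frac25(1-\frac1p)\}$. We also find the minimal $L^2$-error at equilibrium, up to a logarithm, for every order of smoothness.
\end{abstract}

\section{Introduction}

A transition of exact Hamiltonian Monte Carlo (HMC) draws a Gaussian velocity and follows the Hamiltonian flow for a time $T$. The chain preserves the target $\pi\propto e^{-U}$, and for strongly convex, gradient Lipschitz $U$ it contracts at a dimension-free rate \cite{CV}. The dimension enters when the flow is replaced by a time integrator. The usual analysis of the resulting unadjusted chain compares one of its transitions with one exact transition, either in $L^2$ \cite{BM,BK} or in total variation and stronger divergences \cite{BE,BMW}. The best that such an analysis can deliver is set by the cost of one exact transition.

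In fixed dimension, the cost of solving the differential equation is well understood. If the force has $r$ bounded derivatives, the optimal randomized order is $r+1/2$ \cite{Kac,HM,Daun}. In high dimension the picture is incomplete. For gradient Lipschitz potentials, the $3/2$-order integrator of Bou-Rabee and Marsden \cite{BM} needs $O(d^{1/3})$ evaluations, as does the randomized midpoint method for kinetic Langevin dynamics \cite{SL}. Bou-Rabee and Kleppe \cite{BK} introduced randomized Runge-Kutta-Nystr\"om (rRKN) methods of higher order, and proved order $5/2$ for Hessian Lipschitz potentials. Their bound gives $O(d^{1/5})$ evaluations for a Gaussian target, but only $O(d^{2/5})$ in general. Other analyses of higher-order schemes avoid a similar loss by assuming that the Hessian is Lipschitz in the Frobenius norm \cite{CG,PW,ZAC}.

The closest lower bound that we know is due to Cao, Lu and Wang \cite{CLW}. They show that the $L^2$-error $\sqrt d\,n^{-3/2}$ is optimal for the kinetic Langevin diffusion with $n$ evaluations. Their bound concerns the gradient Lipschitz class, and it requires the algorithm to track a prescribed Brownian path. Lower bounds for the stationary bias of particular midpoint schemes appear in \cite{CCLZb}. Meanwhile, the cost of sampling from $\pi$ itself has fallen to $d^{1/6}$ \cite{CCLZa} and then to $d^{o(1)}$ \cite{OAI}. This leaves two ways in which an exact transition might cost less than $d^{1/3}$. An algorithm could exploit more smoothness, or it could aim only at the law of the transition, which is all that a Markov chain needs.

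We prove that neither helps, even in combination. The table lists the optimal number of evaluations for accuracy $\varepsilon$, over all randomized adaptive algorithms, when the chain starts at equilibrium. Derivatives are measured in operator norm unless stated otherwise, and $\tilde\Theta$ hides logarithmic factors.

\begin{center}\small
\begin{tabular}{lll}
\hline
Regularity & Error criterion & Evaluations\\ \hline
from gradient Lipschitz to analytic & $L^2$ or Wasserstein, $d^{-1/4}\le\varepsilon\le1$ & $\tilde\Theta(d^{1/3}\varepsilon^{-2/3})$\\
$r$ derivatives of the force & $L^2$, $\varepsilon\le d^{-1/4}$ & $\tilde\Theta((d^{r}/\varepsilon^{2})^{1/(2r+1)})$\\
Hessian Lipschitz in Schatten $p$-norm & $L^2$ or Wasserstein, fixed $\varepsilon$ & $\tilde\Theta(d^{\min\{\frac13,\frac25(1-\frac1p)\}})$\\
analytic & total variation, fixed $\varepsilon<9/10$ & $d^{1/2+o(1)}$\\ \hline
\end{tabular}
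\end{center}

The main contribution is the lower bound in law (Theorem~\ref{thm:law}), which holds even if each query returns all derivatives up to a fixed order. It separates exact HMC from its own target: one state of the stationary chain costs $d^{o(1)}$ evaluations, while two consecutive states cost at least a multiple of $\sqrt d/\log d$. Theorem~\ref{thm:path} gives a pathwise lower bound for every budget, and also covers kinetic Langevin dynamics. Theorem~\ref{thm:upper} gives the matching upper bounds. Together they show that the rRKN 2.5 scheme of \cite{BK} has optimal $L^2$-error on the Hessian Lipschitz class, up to a logarithm. Its $d^{1/5}$ rate extends to all Frobenius Hessian Lipschitz potentials and cannot be improved there.

The lower bounds perturb a Gaussian target by a small analytic random field. The proofs have four parts: (a) dimension-free derivative bounds for the field (Lemma~\ref{lem:reg}); (b) a linearization of the flow (Lemma~\ref{lem:born}); (c) the fact that the unperturbed arc joining the endpoints of an exact transition runs along a valley of the field (Lemma~\ref{lem:valley}); and (d) rank bounds that limit what $n$ queries can reveal (Lemmas~\ref{lem:miss} and~\ref{lem:var}). Part (d) adapts Sylvester's catalecticant bound for sums of powers \cite{IK}. Writing a kernel as a square to obtain lower bounds for quadrature is an idea of \cite{Vyb,HKNV}.

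Section~\ref{sec:alg} defines the integrators and the error criteria. Section~\ref{sec:hard} describes the hard potentials. Section~\ref{sec:theory} contains the theorems and their proofs.

\section{The Randomized Algorithms}\label{sec:alg}

Let $U:\R^d\to\R$ be a potential, $\F=-\nabla U$, and $\mu=\pi\otimes\mathcal N(0,I_d)$. The exact flow $\varphi_t(x,v)=(q_t,v_t)$ solves
\[
\dot q_t=v_t,\qquad \dot v_t=\F(q_t),\qquad (q_0,v_0)=(x,v),
\]
and preserves $\mu$. We fix a duration $T\in(0,\pi/2]$ throughout.

\subsection{Randomized Runge-Kutta-Nystr\"om 2.5 and Higher Orders}

Each scheme iterates a map $\Theta_h(\mathsf u)$ with independent copies of a random variable $\mathsf u\in[0,1]$. In the \emph{rRKN 2.5} scheme of \cite{BK}, $\mathsf u$ has density $2\mathsf u$ and
\begin{equation}\label{eq:25}
\Theta_h(\mathsf u)(x,v)=\Big(x+hv+\frac{h^2}{2}\F^-+\frac{h^2}{6\mathsf u}(\F^+-\F^-),\ v+h\F^-+\frac{h}{2\mathsf u}(\F^+-\F^-)\Big),
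\end{equation}
where $\F^-=\F(x)$ and $\F^+=\F(x+\mathsf uhv+\frac12(\mathsf uh)^2\F^-)$.

For higher orders we combine Picard collocation, used for HMC in \cite{LSV}, with Monte Carlo integration of the remainder, as in \cite{HM,Daun}. Fix $r\in\mathbb N$, and let $\mathcal I$ be polynomial interpolation at the $r$ nodes $0,h/r,\dots,(r-1)h/r$. Starting from $P^0=0$, define
\[
Y^j(t)=x+tv+\int_0^t(t-u)P^j(u)\,du,\qquad P^{j+1}=\mathcal I[\F\circ Y^j].
\]
With $\mathsf u$ uniform and $\varrho=\F(Y^r(\mathsf uh))-P^r(\mathsf uh)$, set
\begin{equation}\label{eq:r}
\Theta_h(\mathsf u)(x,v)=\big(Y^r(h)+(1-\mathsf u)h^2\varrho,\ \dot Y^r(h)+h\varrho\big).
\end{equation}
This is an explicit rRKN scheme with $r^2+1$ force evaluations per step.

\subsection{General Algorithms for a Hamiltonian Monte Carlo Transition}

A \emph{query of order $k\ge1$} at $x$ returns $U(x),\nabla U(x),\dots,\nabla^kU(x)$. An \emph{$n$-query algorithm} receives an input and an independent random seed, makes $n$ queries, and outputs a point $\hat Q\in\R^d$. The query points and the output may be arbitrary measurable functions of everything seen so far. We take $k=1$ unless stated otherwise.

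In the pathwise problem the input is $(X,V)\sim\mu$, and the error is
\[
\err^{L^2}(U)=\big(E|\hat Q-q_T(X,V)|^2\big)^{1/2}.
\]
In the problem in law the input is a position $x$. Let $\hat{\mathsf P}(x,\cdot)$ be the law of the output. Let $\mathsf P(x,\cdot)$ be the exact HMC kernel, that is, the law of $q_T(x,V)$ for $V\sim\mathcal N(0,I_d)$. The errors are
\[
\err^{\mathcal W}(U)=\int\mathcal W_1\big(\hat{\mathsf P}(x,\cdot),\mathsf P(x,\cdot)\big)\pi(dx),\qquad
\err^{\TV}(U)=\int\TV\big(\hat{\mathsf P}(x,\cdot),\mathsf P(x,\cdot)\big)\pi(dx).
\]
A pathwise algorithm becomes an algorithm in law by drawing $V$ itself, and then $\err^{\mathcal W}\le\err^{L^2}$.

\subsection{General Algorithms for Kinetic Langevin Dynamics}\label{sec:kl}

We also consider the diffusion
\[
dX_t=V_t\,dt,\qquad dV_t=\F(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t,
\]
and the exact splitting that serves as the reference chain in \cite{BK}. The latter has a step size $h$ dividing $T$, and alternates $\varphi_h$ with the update $v\mapsto e^{-\gamma h}v+(1-e^{-2\gamma h})^{1/2}\xi_i$ for independent $\xi_i\sim\mathcal N(0,I_d)$. In both cases the input consists of an initial state with law $\mu$ and all of the driving noise, and $\err^{L^2}$ refers to the position at time $T$.

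\section{The Hard Potentials}\label{sec:hard}

Let $\phi_x\in L^2(\R^d)$ be the unit vector proportional to $e^{-|\cdot-x|^2/2}$, so that $\langle\phi_x,\phi_y\rangle=e^{-|x-y|^2/4}$. Let $\Phi_x=\phi_x\otimes\phi_x$. Take an isonormal Gaussian process $\mathbf G$ on the Hilbert-Schmidt operators on $L^2(\R^d)$, and set $G(x)=\mathbf G(\Phi_x)$. This is the Bargmann-Fock field. It has an entire version, and with $w=x-y$,
\begin{equation}\label{eq:cov}
E[G(x)G(y)]=e^{-|w|^2/2},\qquad E[\nabla G(x)\nabla G(y)^\top]=(I_d-ww^\top)e^{-|w|^2/2}.
\end{equation}
Given an amplitude $\lambda>0$ and a frequency $\omega\ge3$, define
\begin{equation}\label{eq:hard}
U(x)=\frac{|x|^2}{2}+W(x),\qquad W(x)=\frac{\lambda\sqrt d}{\omega^2}\,(\chi G)\Big(\frac{\omega x}{\sqrt d}\Big),\qquad \chi(x)=e^{-|x|^2/\omega^6}-e^{-|x|^2}.
\end{equation}
The cutoff $\chi$ makes $W$ bounded and keeps the minimum of $U$ at the origin. We abbreviate
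\[
\ell=\sqrt{\log\omega},\qquad \theta=\lambda\sqrt d/\omega,\qquad \delta=\lambda\,\omega^{-1/2}.
\]
Let $z_t$ be the position at time $t$ multiplied by $\omega/\sqrt d$. Let $z^0_t$ be the same quantity for $W=0$, with the same initial state and noise. Variation of constants gives
\begin{equation}\label{eq:duhamel}
z_t=z_t^0-\frac{\lambda}{\sqrt d}\int_0^tS(t,u)\nabla(\chi G)(z_u)\,du .
\end{equation}
The scalar $S(t,u)$ is the response of the unperturbed position at time $t$ to a unit velocity impulse at time $u$. For the Hamiltonian flow, $S(t,u)=\sin(t-u)$. The linearized deflection is
\[
D_t=\frac{\lambda}{\sqrt d}\int_0^tS(t,u)\nabla G(z^0_u)\,du .
\]

The following heuristic guides the proofs. In rescaled units the trajectory crosses about $\omega$ nearly independent cells of the field. Each deflects it by about $\lambda/\omega$, in nearly orthogonal directions, so $|D_T|\approx\delta$. The deflection points downhill with respect to all these cells at once. Hence $G$ is lowered by about $\theta$ along the unperturbed arc that joins $z_0$ to $z_T$. If $\theta\gg1$, this signature is visible from the two endpoints alone, and an algorithm with far fewer than $\omega$ queries cannot produce it.

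\section{Theory}\label{sec:theory}

Positive constants $c,C$ may depend on $T$, $r$ and $k$. They never depend on $d$, $n$, $h$ or $U$.

\subsection{Complexity Theorems}

For a tensor, $\opnorm{\cdot}$ is the supremum of its values on unit vectors. For a matrix, $\|\cdot\|_p$ is the Schatten $p$-norm, so $p=2$ gives the Frobenius norm.

\begin{assumption}
The potential $U$ is twice continuously differentiable, and we consider the following conditions.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item $U(0)=0$ and $\nabla U(0)=0$.\label{A1}
\item $\frac23I_d\preceq\nabla^2U\preceq\frac43I_d$.\label{A2}
\item $U\in C^{r+1}$, and $\opnorm{\nabla^jU}\le j!$ for all integers $3\le j\le r+1$.\label{A3}
\item $\|\nabla^2U(x)-\nabla^2U(y)\|_p\le|x-y|$ for all $x,y\in\R^d$.\label{A4}
\end{enumerate}
\end{assumption}

For $r\in\mathbb N\cup\{\infty\}$, let $\mathcal C_r$ be the class defined by \ref{A1}--\ref{A3}. Potentials in $\mathcal C_2$ satisfy the assumptions of \cite{BK}, and those in $\mathcal C_\infty$ are analytic. For $p\in[2,\infty]$, let $\mathcal S_p$ consist of the potentials in $\mathcal C_2$ that satisfy \ref{A4}.

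\begin{theorem}[Lower bound in law]\label{thm:law}
Fix $k\ge1$. There is $c>0$ with the following property. If $d\ge2$ and $1\le n\le c\sqrt d/\log d$, then for every algorithm with $n$ queries of order $k$ there is $U\in\mathcal C_\infty$ such that
\[
\err^{\mathcal W}(U)\ \ge\ \frac{c\sqrt d}{n^{3/2}(\log d)^{5/4}}\qquad\text{and}\qquad \err^{\TV}(U)\ \ge\ \frac9{10}.
\]
If such an algorithm instead takes no input and outputs a pair of points, then for some $U\in\mathcal C_\infty$ its output has total variation distance at least $9/10$ from $(X,q_T(X,V))$, where $(X,V)\sim\mu$.
\end{theorem}

For the pathwise problem, define
\[
\rho_r(n,d)=n^{-1/2}\min\big\{\sqrt d/n,\ (\sqrt d/n)^r\big\}.
\]

\begin{theorem}[Lower bound in $L^2$]\label{thm:path}
Let $r\in\mathbb N$, $n\ge2$ and $d\ge C$. For every $n$-query algorithm there is $U\in\mathcal C_r$ such that
\[
\err^{L^2}(U)\ \ge\ c\,\rho_r(n,d)/\sqrt{\log n}.
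\]
The same holds for the two dynamics of Section~\ref{sec:kl} if $T\le1/4$ and $\gamma T\le1/100$.
\end{theorem}

The upper bound uses smoothness of the force only along the exact trajectory.

\begin{theorem}[$L^2$-accuracy of rRKN]\label{thm:upper}
Let $r\in\mathbb N$, $U\in\mathcal C_r$, $h\le1$ and $T/h\in\mathbb N$. Let $\tilde Z_T$ be the result of $T/h$ steps of \eqref{eq:r} from $Z\in\R^{2d}$, and put $f(t)=\F(q_t(Z))$. Then
\[
\big(E|\tilde Z_T-\varphi_T(Z)|^2\big)^{1/2}\ \le\ Ch^{r+1/2}\big(|Z|+\|f^{(r)}\|_{L^2(0,T)}\big).
\]
The rRKN 2.5 scheme \eqref{eq:25} satisfies this bound for both $r=1$ and $r=2$.
\end{theorem}

Let $N^\bullet(\varepsilon,\mathcal C)$ be the least $n$ for which some $n$-query algorithm has $\err^\bullet(U)\le\varepsilon$ for all $U\in\mathcal C$.

\begin{corollary}[Complexity of an exact transition]\label{cor}
The following hold for all sufficiently large $d$, where $\tilde\Theta$ hides powers of $\log d$.
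\begin{enumerate}[label=(\alph*)]
\item For $1\le r\le\infty$ and $d^{-1/4}\le\varepsilon\le1$, both $N^{L^2}(\varepsilon,\mathcal C_r)$ and $N^{\mathcal W}(\varepsilon,\mathcal C_r)$ are $\tilde\Theta(d^{1/3}\varepsilon^{-2/3})$.
\item For $r\in\mathbb N$ and $n\ge2$, the minimax $L^2$-error on $\mathcal C_r$ lies between $c\rho_r(n,d)/\sqrt{\log n}$ and $C\rho_r(n,d)$.
\item For fixed $\varepsilon>0$, both $N^{L^2}(\varepsilon,\mathcal S_p)$ and $N^{\mathcal W}(\varepsilon,\mathcal S_p)$ are $\tilde\Theta(d^{\alpha_p})$, where $\alpha_p=\min\{\frac13,\frac25(1-\frac1p)\}$.
\item For fixed $\varepsilon\in(0,9/10)$, $N^{\TV}(\varepsilon,\mathcal C_\infty)=d^{1/2+o(1)}$.
\end{enumerate}
The rRKN 2.5 scheme attains the upper bounds in (a) and (c), and in (b) for $r\le2$.
\end{corollary}

\begin{remark}
The exponent in (c) rises from $1/5$ at $p=2$ to $1/3$ at $p=6$, and is constant afterwards. By (b), operator norm bounds on higher derivatives begin to help only when $n$ exceeds $\sqrt d$.
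\end{remark}

\begin{remark}
For each $\eta>0$, the algorithm of \cite{OAI} uses $C_\eta d^\eta$ first-order queries to sample within total variation $1/10$, provided that the minimizer is known and $I_d\preceq\nabla^2U\preceq2I_d$. After rescaling, this covers $\mathcal C_1$, which gives the separation stated in the introduction. Our lower bounds concern the transition kernel. They do not bound the asymptotic bias of an unadjusted chain from below. We also leave open the total variation exponent on $\mathcal C_r$ for finite $r$.
\end{remark}

\subsection{Lemmas used in proofs of Theorems}

We use two known Gaussian estimates. The first is Gaussian concentration, and the second is the sample covariance bound of Koltchinskii and Lounici \cite{KL}.

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $\zeta,\zeta_1,\dots,\zeta_m$ be i.i.d.\ centered Gaussian vectors in a separable Hilbert space, with covariance $\Sigma$ and $\opnorm\Sigma\le\sigma^2$. Let $t\ge1$. Each of the following has probability at least $1-e^{-t}$:
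\begin{enumerate}[label=(\roman*)]
\item $\|\zeta\|\le\sqrt{\tr\Sigma}+\sigma\sqrt{2t}$;
\item $\opnorm{\sum_i\zeta_i\otimes\zeta_i-m\Sigma}\le C\sigma^2\sqrt{mb}$, provided that $b:=\sigma^{-2}\tr\Sigma+t\le m$.
\end{enumerate}
\end{lemma}

In the remaining lemmas $U$ is given by \eqref{eq:hard}, and we assume
\begin{equation}\label{eq:standing}
d\ge K,\qquad \omega\ge K,\qquad \lambda\ell\le1/K,
\end{equation}
where $K$ is sufficiently large in terms of $T$ and $k$. The constants $c,C,c_1$ in the lemmas do not depend on $K$.

\begin{lemma}[Regularity]\label{lem:reg}
There is an event $\mathcal E$, determined by $G$ and of probability at least $0.99$, on which for all $j\ge0$
\[
\sup_x\opnorm{\nabla^j(\chi G)(x)}+\sup_{|x|\le3\omega}\opnorm{\nabla^jG(x)}\le Cj!\,\ell\sqrt d .
\]
In particular, $\opnorm{\nabla^jW}\le Cj!\,\lambda\ell\,(\omega/\sqrt d)^{j-2}$ on $\mathcal E$, and $U$ satisfies \ref{A1}--\ref{A2}.
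\end{lemma}

An equilibrium input carries information about $G$, so we work with two probability measures. Under $\PP$, the field $G$, the vectors $X,V\sim\mathcal N(0,I_d)$, the driving noise and the seed are independent. The measure $\QQ$ differs in two respects: $G$ is conditioned on $\mathcal E$, and $X$ has law $\pi$ given $G$.

\begin{lemma}[Change of measure]\label{lem:transfer}
If $\PP(A)\le e^{-t}$ with $t>0$, then $\QQ(A)\le C(1+\ell^2\theta^2)/t$.
\end{lemma}

\begin{lemma}[Linearization]\label{lem:born}
For each of the dynamics in Theorem~\ref{thm:path}, $(t-u)/2\le S(t,u)\le t-u$. With $\PP$-probability at least $1-e^{-cd}$, we have $|D_T|\le C\delta$ and
\begin{equation}\label{eq:ref}
\tfrac{\omega}{3}|t-u|\le|z^0_t-z^0_u|\le2\omega|t-u|,\qquad \tfrac\omega2\le|z^0_t|\le2\omega\qquad(t,u\in[0,T]),
\end{equation}
and, if $\mathcal E$ also occurs, $|z_T-z_T^0+D_T|\le C\delta/K$.
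\end{lemma}

Let $x_1,\dots,x_n$ be the query points multiplied by $\omega/\sqrt d$. Let $\mathcal F$ be generated by the input, the seed, and the derivatives of $G$ of order at most $k$ at these points. The output is $\mathcal F$-measurable. Put $\mathcal M=\operatorname{span}\{\partial^\alpha\Phi_{x_i}:i\le n,\ |\alpha|\le k\}$.

\begin{lemma}[Conditional law of the field]\label{lem:post}
Under $\PP$ there is an $\mathcal F$-measurable $M\in\mathcal M$ such that, given $\mathcal F$, the process $\mathbf G(A)$ is Gaussian with mean $\langle M,A\rangle$ and variance $\dist(A,\mathcal M)^2$. With probability at least $1-e^{-cd}$, $\hsnorm M^2\le2n(d+1)^k$.
\end{lemma}

Call a curve $y:[0,T]\to\R^d$ \emph{regular} if $\frac\omega4|t-u|\le|y_t-y_u|\le3\omega|t-u|$ for all $t,u$. The \emph{arc} from $a$ to $b$ is
\[
y_t(a,b)=\frac{\sin(T-t)\,a+\sin(t)\,b}{\sin T}.
\]
Put $c_0=T/500$. The \emph{valley set} $\mathcal V$ consists of the pairs $(a,b)$ whose arc is regular and satisfies $G(y_t)\le-c_0\theta$ on a set of times of measure at least $T/4$. The next two lemmas concern the Hamiltonian flow and assume in addition that
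\begin{equation}\label{eq:deep}
\theta\ge K,\qquad \omega\ge Kn\sqrt{\log d}.
\end{equation}
We write $t_*=\theta^2\sqrt\omega$. Note that $\omega\le\sqrt d$ and $t_*\le d\,\omega^{-3/2}$.

\begin{lemma}[Exact transitions follow valleys]\label{lem:valley}
There is $c_1>0$ such that the following holds with $\PP$-probability at least $1-Ce^{-t_*}$. If $\mathcal E$ occurs, then $(z_0,b)\in\mathcal V$ for every $b$ with $|b-z_T|\le c_1\delta$.
\end{lemma}

\begin{lemma}[Algorithms miss valleys]\label{lem:miss}
Every $\mathcal F$-measurable pair $(a,b)$ satisfies $\PP((a,b)\in\mathcal V)\le Ce^{-t_*}$.
\end{lemma}

The last lemma concerns the pathwise problem and does not assume \eqref{eq:deep}.

\begin{lemma}[The deflection is unpredictable]\label{lem:var}
Let $k=1$ and $\omega\ge Kn$. Every $\mathcal F$-measurable vector $\hat D$ satisfies $\PP(|\hat D-D_T|\le c\delta)\le e^{-cd}$.
\end{lemma}

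\subsection{Proofs of Complexity Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
We first show that whenever \eqref{eq:standing} and \eqref{eq:deep} hold, some realization of $G$ in $\mathcal E$ satisfies
\begin{equation}\label{eq:general}
\err^{\mathcal W}(U)\ge c\lambda\sqrt d\,\omega^{-3/2},\qquad \err^{\TV}(U)\ge9/10 .
\end{equation}
Let $\hat z=\omega\hat Q/\sqrt d$, and apply Lemma~\ref{lem:miss} to $(z_0,\hat z)$. By Lemma~\ref{lem:transfer}, the exceptional events of Lemmas~\ref{lem:valley} and~\ref{lem:miss} each have $\QQ$-probability at most
\[
\frac{C\ell^2\theta^2}{t_*-C}\le\frac{C\log\omega}{\sqrt\omega}\le\frac1{20}.
\]
Define a test function, depending on $G$ and $X$, by
\[
\psi(b)=\min\big\{1,\ (c_1\delta)^{-1}\dist\big(b,\{b':(z_0,b')\notin\mathcal V\}\big)\big\}.
\]
Outside the respective exceptional events, $\psi(z_T)=1$ and $\psi(\hat z)=0$. Hence $E_\QQ[\psi(z_T)-\psi(\hat z)]\ge9/10$, and the same bound holds conditionally on some realization of $G$ in $\mathcal E$. The function $\psi$ takes values in $[0,1]$. In the original units its Lipschitz constant is $\omega/(c_1\delta\sqrt d)$. This proves \eqref{eq:general}. For an algorithm that outputs a pair, use the indicator of $\mathcal V$ as the test function.

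Now take $\omega=Kn\sqrt{\log d}$ and $\lambda=1/(K\sqrt{\log d})$. Then $\theta=\sqrt d/(K^2n\log d)$, so \eqref{eq:standing} and \eqref{eq:deep} hold if $1\le n\le K^{-3}\sqrt d/\log d$. Since $\omega\le\sqrt d$, Lemma~\ref{lem:reg} gives $U\in\mathcal C_\infty$ on $\mathcal E$. Substitution in \eqref{eq:general} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:law} persists if the duration is any random variable $\tau\in[T_0,\pi/2]$ with $T_0>0$ fixed, even one that depends on the trajectory. Indeed, the constants in the lemmas are uniform for $T$ in this interval. Apply Lemmas~\ref{lem:valley} and~\ref{lem:miss} to every $T$ in a grid of mesh $d^{-2}$, and let $\mathcal V$ be the union of the valley sets. The union bound is harmless, because $t_*\ge(\lambda\sqrt d)^{1/2}\ge cd^{1/5}$. For the nearest grid point, $|z_\tau-z_T|\le C\omega d^{-2}\le c_1\delta/2$. The proof then applies with $c_1/2$ in place of $c_1$.
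\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Take $\omega=Kn$ and $\lambda=(K\ell)^{-1}\min\{1,(\sqrt d/\omega)^{r-1}\}$. For $d\ge K$, \eqref{eq:standing} holds, and Lemma~\ref{lem:reg} gives $U\in\mathcal C_r$ on $\mathcal E$. Apply Lemma~\ref{lem:var} to $\hat D=z_T^0-\hat z$, where $\hat z=\omega\hat Q/\sqrt d$. Together with Lemma~\ref{lem:born}, it shows that
\[
|\hat z-z_T|\ge(c-C/K)\delta\ge c\delta/2
\]
on $\mathcal E$, outside an event of $\PP$-probability at most $2e^{-cd}$. Since $\ell^2\theta^2\le d/K^4$, Lemma~\ref{lem:transfer} bounds the $\QQ$-probability of that event by $C/K\le1/2$. Therefore some realization in $\mathcal E$ has
\[
\err^{L^2}(U)\ge c\,\delta\sqrt d/\omega=c\lambda\sqrt d\,\omega^{-3/2}\ge c'\rho_r(n,d)/\sqrt{\log n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the local-to-global argument of \cite{MT,BK}, with local errors evaluated on the exact trajectory. Let $Z_i=\varphi_{ih}(Z)$, so that $|Z_i|\le C|Z|$. Let $e_i$ be the error after $i$ steps, and let $E_i$ denote expectation over the next value of $\mathsf u$. Put
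\[
b_i=C\Big(h^r\int_{ih}^{(i+1)h}|f^{(r)}|\,dt+h^{r+1}|Z|\Big).
\]
We show that $e_{i+1}=e_i+\alpha_i+\eta_i$, where
\begin{equation}\label{eq:local}
E_i|\alpha_i|\le Ch|e_i|,\quad E_i|\alpha_i|^2\le Ch|e_i|^2,\quad |E_i\eta_i|\le hb_i,\quad E_i|\eta_i|^2\le b_i^2 .
\end{equation}
Expanding the square then gives $E_i|e_{i+1}|^2\le(1+Ch)|e_i|^2+Cb_i^2$. Hence $E|e_{T/h}|^2\le C\sum_ib_i^2$, and the Cauchy-Schwarz inequality gives the theorem. Start from
\[
\alpha_i=\Theta_h(\mathsf u)(Z_i+e_i)-\Theta_h(\mathsf u)(Z_i)-e_i,\qquad \eta_i=\Theta_h(\mathsf u)(Z_i)-Z_{i+1},
\]
and shift time so that the step is $[0,h]$.

\emph{The scheme \eqref{eq:r}.} The operator $\mathcal I$ is bounded in the supremum norm, so each $P^j$ is $C$-Lipschitz in $(x,v)$. Thus $|\alpha_i|\le Ch|e_i|$. For the step from $Z_i=(x,v)$, let $\epsilon_j=\|P^j-f\|_\infty$. Then $\|Y^j-q\|_\infty\le h^2\epsilon_j$, and
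\[
\epsilon_{j+1}\le\|\mathcal If-f\|_\infty+Ch^2\epsilon_j,\qquad \|\mathcal If-f\|_\infty\le Ch^{r-1}\int_0^h|f^{(r)}|\,dt,\qquad \epsilon_0\le C|Z| .
\]
It follows that $|\eta_i|\le Ch\epsilon_r\le b_i$. The mean of the step is
\[
\Big(x+hv+\int_0^h(h-t)\F(Y^r(t))\,dt,\ v+\int_0^h\F(Y^r(t))\,dt\Big),
\]
so $|E_i\eta_i|\le Ch^3\epsilon_r\le hb_i$.

\emph{The scheme \eqref{eq:25}.} Since $|\dot f|\le C|Z|$, we have $|\F^+-f(\mathsf uh)|\le C(\mathsf uh)^3|Z|$. Up to $O(h^4|Z|)$, the two components of $\eta_i$ are therefore
\[
\frac{h^2}2f(0)+\frac{h^2}{6\mathsf u}\big(f(\mathsf uh)-f(0)\big)-\int_0^h(h-t)f\,dt,\qquad hf(0)+\frac{h}{2\mathsf u}\big(f(\mathsf uh)-f(0)\big)-\int_0^hf\,dt .
\]
Both vanish when $f$ is affine. They are thus bounded by $h^3o$ and $h^2o$, where $o=\sup_{t\le h}|\dot f(t)-\dot f(0)|$. The second has mean zero. We have $o\le C|Z|$, and $o\le\int_0^h|\ddot f|\,dt$ if $r=2$. This gives the bounds on $\eta_i$ for $r=1,2$.

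On $\{\mathsf u\ge h\}$, we have $|\alpha_i|\le Ch|e_i|/\mathsf u$. This is enough, because $E[1/\mathsf u]=2$ and $E[\mathsf u^{-2};\mathsf u\ge h]\le2/h$. On $\{\mathsf u<h\}$, the bound $|\F^+-\F^-|\le C\mathsf uh|(x,v)|$ gives $|\alpha_i|\le Ch|e_i|+Ch^2|Z|$. On this event, which has probability $h^2$, move a part of size at most $Ch^2|Z|$ from $\alpha_i$ to $\eta_i$. The moved part has mean $O(h^4|Z|)$ and $L^2$-norm $O(h^3|Z|)$, so \eqref{eq:local} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
\emph{(a) and (b).} For $U\in\mathcal C_r$, the chain rule and induction give $|f^{(r)}|\le C(1+|Z|)^r$. Strong log-concavity gives $E_\mu|Z|^{2r}\le Cd^r$. Theorem~\ref{thm:upper} with orders $1$ and $r$ then gives the error $C\rho_r(n,d)$. If $n$ is too small to allow $h\le1$, output the initial position. This proves the upper bounds. The lower bound in (b) is Theorem~\ref{thm:path}. For (a), apply Theorem~\ref{thm:law} with $n=\lfloor d^{1/3}\varepsilon^{-2/3}(\log d)^{-2}\rfloor$.

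\emph{(c).} The moment computation is as in \cite{CG,PW}. For a unit vector $e$, \ref{A4} gives $\|\partial_e\nabla^2U\|_2\le d^{1/2-1/p}$ and $|\partial_e\Delta U|\le d^{1-1/p}$. Hence, for $V\sim\mathcal N(0,I_d)$ and every $x$,
\[
E|\nabla^3U(x)[V,V]|^2=|\nabla\Delta U(x)|^2+2\sum_{j=1}^d\|\partial_j\nabla^2U(x)\|_2^2\le3d^{2-2/p}.
\]
Now $\ddot f=-\nabla^3U(q_t)[v_t,v_t]-\nabla^2U(q_t)f$, and $(q_t,v_t)\sim\mu$. So $E|\ddot f(t)|^2\le Cd^{2-2/p}$. By Theorem~\ref{thm:upper}, rRKN 2.5 has error at most $C\min\{\sqrt d\,h^{3/2},d^{1-1/p}h^{5/2}\}$, which gives the upper bound.

For the lower bound, take
\[
n=\lfloor d^{\alpha_p}(\log d)^{-2}\rfloor,\qquad \omega=Kn\sqrt{\log d},\qquad \lambda=\frac{\min\{1,d^{1/2-1/p}/\omega\}}{K\sqrt{\log d}}.
\]
On $\mathcal E$, Lemma~\ref{lem:reg} gives $d^{1/p}\opnorm{\nabla^3U}\le C/K\le1$, so $U\in\mathcal S_p$. As $d\to\infty$, the quantity $\lambda\sqrt d\,\omega^{-3/2}$ tends to infinity, and so does $\theta$. Thus \eqref{eq:general} applies and gives an error larger than $\varepsilon$.

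\emph{(d).} The lower bound is Theorem~\ref{thm:law}. For the upper bound, fix $x$ and let $\Psi(v)=q_T(x,v)$. Put $a=T\sqrt{4/3}$. The first and second variational equations give
\[
\opnorm{D\Psi-TI_d}\le T(a^{-1}\sinh a-1)\le2T/3,\qquad \opnorm{D^2\Psi}\le C.
\]
So $\Psi$ is a diffeomorphism, and the density $\mathsf p$ of $\mathsf P(x,\cdot)$ satisfies $|\nabla\log\mathsf p(\Psi(v))|\le C(|v|+d)$. Hence $\|\nabla\mathsf p\|_{L^1}\le Cd$. Add independent $\mathcal N(0,\sigma^2I_d)$ noise to the output of a pathwise algorithm. Comparing with $q_T$ plus the same noise gives
\[
\err^{\TV}\le\err^{L^2}/\sigma+Cd^{3/2}\sigma .
\]
Optimize over $\sigma$ and use (b). For every $r$, $C\sqrt d\,(d^{3/2}/\varepsilon^2)^{1/r}$ queries suffice.
\end{proof}

\subsection{Proofs of Lemmas}

We repeatedly use the following consequence of \eqref{eq:cov} and Schur's test. If $y$ is a fixed regular curve, then
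\begin{equation}\label{eq:schur}
\text{the covariance operators of $G(y_\cdot)$ and $\nabla G(y_\cdot)$ on $L^2(0,T)$ have norm at most $C/\omega$.}
\end{equation}
Indeed, both kernels are bounded in norm by $Ce^{-c\omega^2(t-u)^2}$.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The entire extension satisfies $E|G(x+iy)|^2=e^{2|y|^2}$. By Cauchy's estimate on complex lines, $G$ is $C$-Lipschitz from the strip $\{|y|\le1\}$ into $L^2(\PP)$. In the induced metric, the set $\{|x|\le R,|y|\le1\}$ has diameter at most $C$ and $\epsilon$-covering number at most $(CR/\epsilon)^{2d}$. Dudley's bound and the Borell-TIS inequality \cite{AT} show that, for $R\ge2$, the supremum of $|G|$ on this set is at most $C\sqrt{d\log R}$ with probability at least $1-R^{-10}$. Take a union over $R=2,4,8,\dots$. With probability at least $0.99$,
\[
|G(x+iy)|\le C\sqrt{d\log(2+|x|)}\qquad\text{for all }x\in\R^d,\ |y|\le1.
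\]
Call this event $\mathcal E$. On the strip, $|\chi(x+iy)|\le Ce^{-|x|^2/\omega^6}$, so $|\chi G|\le C\ell\sqrt d$. Cauchy's estimate now bounds the $j$-th derivatives of $\chi G$ and $G$ in each real unit direction as claimed. By Banach's theorem \cite{Ban}, the operator norm of a symmetric tensor is attained on the diagonal. The bound on $W$ follows by scaling, and gives \ref{A2} for large $K$. Finally, \ref{A1} holds because $\chi(0)=0$ and $\nabla\chi(0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
On $\mathcal E$ we have $|\nabla W|\le C\ell\theta$. The Gaussian logarithmic Sobolev inequality gives
\[
\mathrm{KL}(\pi\,\|\,\mathcal N(0,I_d))\le\tfrac12\int|\nabla W|^2d\pi\le C\ell^2\theta^2 .
\]
By the chain rule, $\mathrm{KL}(\QQ\|\PP)\le\log(1/0.99)+C\ell^2\theta^2$. The claim follows from the data processing bound $\QQ(A)\log(1/\PP(A))\le\mathrm{KL}(\QQ\|\PP)+\log2$.
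\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:born}]
For the Hamiltonian flow, the bounds on $S$ are elementary. With probability at least $1-e^{-cd}$, both singular values of the $d\times2$ matrix $(X,V)$ lie in $[0.9\sqrt d,1.1\sqrt d]$. Then $|z_t^0|$ and $|\dot z_t^0|$ lie in $[0.9\omega,1.1\omega]$. The identity $z^0_t-z^0_u=2\sin(\frac{t-u}2)\,\dot z^0_{(t+u)/2}$ gives \eqref{eq:ref}.

For the other two dynamics, the velocity response to a unit impulse stays between $1-T^2/2-\gamma T\ge1/2$ and $1$. This gives the bounds on $S$. With probability at least $1-e^{-cd}$, both $|X|$ and $|V|$ lie in $[0.99\sqrt d,1.01\sqrt d]$, and the accumulated noise stays below $1.1\sqrt{2\gamma Td}\le0.16\sqrt d$. Let $s\sqrt d$ be the largest deviation of the unperturbed velocity from $V$. Then
\[
s\le1.01\,T+(T^2+\gamma T)(1.01+s)+0.16,
\]
so $s\le0.55$. This again gives \eqref{eq:ref}.

Condition on a path $z^0$ that satisfies \eqref{eq:ref}. By \eqref{eq:schur}, both $D_T\in\R^d$ and $D\in L^2(0,T;\R^d)$ have covariance of norm at most $C\delta^2/d$ and trace at most $C\delta^2$. Lemma~\ref{lem:gauss}(i) gives $|D_T|+\|D\|_{L^2}\le C\delta$ with probability at least $1-2e^{-d}$.

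Along $z^0$ we have $|1-\chi|+|\nabla\chi|\le C\omega^{-4}$. On $\mathcal E$, \eqref{eq:duhamel} and Lemma~\ref{lem:reg} show that $\epsilon_t=z_t-z_t^0+D_t$ satisfies
\[
|\epsilon_t|\le C\lambda\ell\int_0^t\big(|\epsilon_u|+|D_u|+\omega^{-4}\big)du .
\]
Gr\"onwall's inequality gives $|\epsilon_T|\le C(\lambda\ell+\ell\omega^{-7/2})\delta\le C\delta/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
This is the standard conditioning of a Gaussian measure on adaptive linear information \cite{TWW}. Fix the input and the seed, which are independent of $\mathbf G$. Apply Gram-Schmidt orthonormalization to the operators $\partial^\alpha\Phi_{x_i}$ in the order in which they are queried. This gives an orthonormal basis $(A_j)$ of $\mathcal M$ in which $A_j$ is determined by $\mathbf G(A_1),\dots,\mathbf G(A_{j-1})$. By induction, given these values, $\mathbf G$ is isonormal on the orthogonal complement of $A_1,\dots,A_{j-1}$. The first claim follows with $M=\sum_j\mathbf G(A_j)A_j$. Each new coefficient is conditionally standard normal. So $\hsnorm M^2$ is stochastically dominated by a chi-square variable with $n(d+1)^k\ge d$ degrees of freedom, which gives the second claim.
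\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valley}]
Condition on a path $z^0$ that satisfies \eqref{eq:ref}. Define $R:\R^d\to L^2(0,T)$ by $(Re)(t)=\langle\nabla G(z_t^0),e\rangle$, and put $S_T(u)=\sin(T-u)$. Then $D_T=\lambda d^{-1/2}R^*S_T$. Let $\Gamma$ be the operator with kernel $e^{-|z_t^0-z_u^0|^2/2}$. It has trace $T$ and norm at most $C/\omega$.

The path $z^0$ lies in a plane. Choose an orthonormal basis of $\R^d$ with $e_3,\dots,e_d$ normal to that plane. Then $RR^*=\sum_j Re_j\otimes Re_j$. By \eqref{eq:cov}, the vectors $Re_j$ with $j\ge3$ are i.i.d.\ with covariance $\Gamma$. Apply Lemma~\ref{lem:gauss}(ii) to them, and part (i) to $Re_1$ and $Re_2$, all with $t=d/\omega\ge\max\{\omega,t_*\}$. Apply part (i) to $G(z^0_\cdot)$ with $t=t_*$. With probability at least $1-4e^{-t_*}$,
\begin{equation}\label{eq:gram}
\opnorm{RR^*-d\,\Gamma}\le Cd\,\omega^{-3/2},\qquad \|G(z^0_\cdot)\|_{L^2}\le C(1+\theta\omega^{-1/4}).
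\end{equation}
In particular $\opnorm R\le C\sqrt{d/\omega}$. Assume that \eqref{eq:gram}, $\mathcal E$ and the conclusions of Lemma~\ref{lem:born} all hold.

Let $|b-z_T|\le c_1\delta$ with $c_1\le1$. Then $b=z_T^0-D_T+\xi$, where $|\xi|\le(c_1+C/K)\delta$. With $\sigma_t=\sin t/\sin T$, the arc from $z_0$ to $b$ is
\[
y_t=z_t^0+\sigma_t(\xi-D_T).
\]
It is regular by \eqref{eq:ref}, since $|\xi-D_T|\le C\delta$. Taylor's formula and Lemma~\ref{lem:reg} give
\[
G(y_t)=G(z_t^0)-\frac{\lambda}{\sqrt d}\,\sigma_t(RR^*S_T)(t)+\sigma_t(R\xi)(t)+O(\ell\sqrt d\,\delta^2).
\]
Here $\ell\sqrt d\,\delta^2=\lambda\ell\theta$ and $\delta\sqrt{d/\omega}=\theta$. By \eqref{eq:gram},
\begin{equation}\label{eq:profile}
\big\|G(y_\cdot)+\theta\,\omega\,\sigma\,\Gamma S_T\big\|_{L^2}\le C(c_1+K^{-1/4})\,\theta .
\end{equation}
For $t\in[T/4,3T/4]$ we have $\sigma_t\ge1/4$. Keeping only the times $u\in[t-1/\omega,t]$ shows that $(\Gamma S_T)(t)\ge e^{-2}T/(8\omega)$. Hence $\omega\sigma_t(\Gamma S_T)(t)\ge2c_0$ on this interval. Choose $c_1$ small and $K$ large. Chebyshev's inequality and \eqref{eq:profile} then give $G(y_t)\le-c_0\theta$ on at least half of the interval. Thus $(z_0,b)\in\mathcal V$.
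\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
Condition on $\mathcal F$. We may assume that the arc $y$ from $a$ to $b$ is regular. By Lemma~\ref{lem:post}, $G=m+\tilde G$, where $\tilde G$ is centered Gaussian with covariance dominated by that of $G$, and
\[
m(x)=\langle M,\Phi_x\rangle=\sum_{i=1}^np_i(x)\,e^{-|x-x_i|^2/2}
\]
for polynomials $p_i$ of degree at most $k$. Use Lemma~\ref{lem:post}, \eqref{eq:schur} and Lemma~\ref{lem:gauss}(i). Outside an event of probability $Ce^{-t_*}$,
\[
\sup_x|m(x)|\le\sqrt{2n(d+1)^k},\qquad \|\tilde G(y_\cdot)\|_{L^2}\le CK^{-1/4}\theta .
\]
Suppose that these bounds hold and that $(a,b)\in\mathcal V$. We derive a contradiction.

By Chebyshev's inequality, $m(y_t)\le-c_0\theta/2$ on a set of times of measure at least $T/8$. Put $\Delta=\sqrt{8(k+1)\log d}$, and choose a maximal $4\Delta/\omega$-separated subset of these times. The corresponding points $w_1,\dots,w_N$ of the arc are $\Delta$-separated, and
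\begin{equation}\label{eq:N}
\frac{T\omega}{64\Delta}\le N\le\omega .
\end{equation}
Consider the $N\times N$ matrix
\[
H_{jl}=e^{-|w_j-w_l|^2/8}\;m\Big(\frac{w_j+w_l}2\Big).
\]
Its diagonal entries have modulus at least $c_0\theta/2>1$. Since $n,N\le\sqrt d$, the moduli of the off-diagonal entries in a row sum to at most $\sqrt d\,d^{-k-1}\sqrt{2n(d+1)^k}\le1$. So $H$ is strictly diagonally dominant and has rank $N$.

On the other hand, the parallelogram law gives
\[
H_{jl}=\sum_{i=1}^ne^{-|w_j-x_i|^2/4}\;p_i\Big(\frac{w_j+w_l}2\Big)\;e^{-|w_l-x_i|^2/4}.
\]
All the points $w_j$ lie in a plane through the origin. Expand $p_i(\frac{w_j+w_l}2)$ in monomials of the two planar coordinates of $w_j$. This shows that each summand has rank at most $\binom{k+2}2$. Hence $N\le n\binom{k+2}2$. But \eqref{eq:deep} and \eqref{eq:N} give $N\ge cKn$, a contradiction for large $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
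The path $z^0$ is determined by the input. By Lemma~\ref{lem:born} we may assume \eqref{eq:ref}. For a unit vector $e$, put
\[
A_e=\int_0^TS(T,u)\big(\partial_e\phi_{z^0_u}\otimes\phi_{z^0_u}+\phi_{z^0_u}\otimes\partial_e\phi_{z^0_u}\big)du,
\]
so that $\langle D_T,e\rangle=\lambda d^{-1/2}\mathbf G(A_e)$. The maps $g\mapsto\int g(u)\phi_{z_u^0}\,du$ and $g\mapsto\int g(u)\partial_e\phi_{z_u^0}\,du$ on $L^2(0,T)$ have Gram kernels bounded by $Ce^{-c\omega^2(t-u)^2}$. Their norms are therefore at most $C\omega^{-1/2}$, and $\opnorm{A_e}\le C/\omega$. By \eqref{eq:schur}, $\hsnorm{A_e}^2\le C/\omega$. For an orthonormal basis $(e_j)$, \eqref{eq:cov} and \eqref{eq:ref} give
\[
\sum_{j=1}^d\hsnorm{A_{e_j}}^2=\iint S(T,t)S(T,u)\big(d-|z_t^0-z_u^0|^2\big)e^{-|z_t^0-z_u^0|^2/2}\,dt\,du\ \ge\ \frac{cd-C}{\omega}.
\]
Since $k=1$, every element of $\mathcal M$ has the form $\sum_{i\le n}(\phi_{x_i}\otimes\psi_i+\psi_i\otimes\phi_{x_i})$. Its rank is at most $2n$, although $\mathcal M$ can have dimension $n(d+1)$. The Eckart-Young theorem gives
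\[
\dist(A_e,\mathcal M)^2\ge\hsnorm{A_e}^2-2n\opnorm{A_e}^2\ge\hsnorm{A_e}^2-\frac{C}{K\omega}.
\]
By Lemma~\ref{lem:post}, the conditional covariance of $D_T$ given $\mathcal F$ thus has trace at least $c\delta^2$ and norm at most $C\delta^2/d$. So for some $c'>0$, at least $c'd$ of its eigenvalues exceed $c'\delta^2/d$. Project onto the corresponding eigenvectors. A ball of given radius has the largest Gaussian probability when it is centered at the mean. The chi-square lower tail now gives $\PP(|\hat D-D_T|\le c'\delta/2\mid\mathcal F)\le e^{-cd}$, as required.
\end{proof}

\end{document}
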